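# Turning Apples into Oranges

Claude

*Autonomous unpublished manuscript*

### A Collapse Theorem for Information-Based Metrics on Tile Sets

**Abstract.** Tatti and Vreeken proposed to compare data mining results on binary data by converting them into sets of noisy tiles and measuring how much information each adds to the Maximum Entropy model of the other. On exact tiles this gives the Jaccard metric. We ask whether any metric can play the same role for noisy tiles, and show that it cannot.

Our main theorem holds for every binary dataset. Take two results whose models have the correct overall density, and suppose that the number of tiles, rows and columns is a vanishing fraction of the number of cells. Then one result can be turned into the other, by adding and removing tiles, so that the total information gained and lost exceeds the difference in their entropies by only a vanishing amount per cell. Consequently, on such results with non-negligible information, every pseudometric that agrees with the Tatti–Vreeken distance on nested pairs asymptotically measures only how much information the results contain.

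The collapse persists if adding a fraction $x$ of new information may move a result by as much as $o(\sqrt x)$. This threshold is sharp: at $\sqrt x$ there is a Hilbertian pseudometric that separates any two different informative models. Finally, the impossibility remains if Maximum Entropy is replaced by counting datasets.

## 1 Introduction

An analyst who runs several mining algorithms on one dataset would like to know which of the results say the same thing. Tatti and Vreeken (2012) gave a general way to ask this for binary data. Each result is translated into tiles, that is, submatrices with known density. The tiles define a Maximum Entropy model. Two results are far apart if each adds much information to the model of the other.

Their distance $d$ has two convincing special cases. If one result extends the other, then $d$ is the fraction of the information that is new, which is the quantity that drives iterative data mining. If all tiles are exact, meaning full of ones or full of zeros, then $d$ is the Jaccard distance between the covered cells. They prove the triangle inequality in this second case. Clusterings and many other results, however, translate into noisy tiles.

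A triangle inequality is what lets us index results, cluster them with guarantees, or trust a medoid as a summary. Whether one particular formula satisfies it is a minor question, since formulas can be repaired. The real question is whether *any* metric on results is compatible with information gain.

There is a standard candidate. We edit one result into the other by adding and removing tiles, pay for all information gained or lost, and take the cheapest route. For exact tiles this charges for the symmetric difference. The same recipe applied to partitions gives the variation of information.

We show that for noisy tiles this edit distance forgets what the results are about. Suppose that two results have the correct overall density, and that the number of tiles, rows and columns is small relative to the number of cells. Then the edit distance is the difference of their entropies, up to a small error per cell (Theorem 1). For example, a result that reveals the top half of a balanced dataset can be turned into one that reveals the bottom half, while all the information gains along the way sum to almost nothing.

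This has three consequences, the first two under the same assumptions and for results with non-negligible information.

1. There is asymptotically only one pseudometric that agrees with $d$ on nested results, and it compares nothing but amounts of information (Theorem 2).
2. The collapse persists for every pseudometric that is $o(\sqrt d)$ on nested results (Theorem 3), and it stops at $\sqrt d$ (Theorem 4).
3. No measure can satisfy the triangle inequality, equal Jaccard on exact tiles, and be $o(\sqrt d)$ on nested results uniformly over datasets (Corollary 1). The same is true if information is defined by counting consistent datasets, the idea from which Tatti and Vreeken start (Theorem 5).

Section 2 fixes notation. Section 3 states the main theorem, and Section 4 describes the construction behind it. Section 5 derives the consequences for metrics. Related work, discussion and conclusions follow in Sections 6–8. The proofs are in Appendix A.

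## 2 Preliminaries

A *dataset* $D$ is an $n$-by-$m$ binary matrix with $N=nm$ cells. A *tile* is the product of a non-empty set of rows and a non-empty set of columns. Its frequency is always the proportion of ones that $D$ has in it. The tile is *exact* if this frequency is $0$ or $1$. Logarithms are natural.

The *model* of a tile set $\mathcal T$ is the Maximum Entropy distribution over datasets under which every tile has the correct expected frequency. Its cells are independent (Tatti and Vreeken 2012, Theorem 2). We write $p_{\mathcal T}$ for its matrix of cell probabilities and $H(\mathcal T)$ for its entropy. If $\mathcal T\subseteq\mathcal U$, then $KL(\mathcal U\,\|\,\mathcal T)=H(\mathcal T)-H(\mathcal U)$ (ibid., Corollary 2).

It is convenient to work with residuals $y=D-p$. Put $s_c=1$ if $D(c)=1$, and $s_c=-1$ otherwise. A real matrix $y$ is *admissible* if $0\le s_cy_c\le1$ for every cell $c$. It *vanishes* on a tile if its entries in that tile sum to zero. With $h$ the binary entropy function and $\Phi(y)=\sum_c h(|y_c|)$, we have

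$$H(\mathcal T)=\max\{\Phi(y) : y\text{ is admissible and vanishes on every tile of }\mathcal T\}.\tag{1}$$

We will use that $h$ is concave, that $0\le h<1$, and that

$$|h(a)-h(b)|\le h(|a-b|)\le2\sqrt{|a-b|}.\tag{2}$$

Fix a possibly empty tile set $\mathcal B$, the *background knowledge*. A *result* is a tile set containing $\mathcal B$. Its *information* is $I(\mathcal T)=H(\mathcal B)-H(\mathcal T)$. The distance of Tatti and Vreeken is

$$d(\mathcal T,\mathcal U)=\frac{2I(\mathcal T\cup\mathcal U)-I(\mathcal T)-I(\mathcal U)}{I(\mathcal T\cup\mathcal U)}.$$

We consider distances only between results with positive information. Two results are *nested* if one contains the other. For $\mathcal T\subseteq\mathcal U$ we have $d(\mathcal T,\mathcal U)=1-I(\mathcal T)/I(\mathcal U)$.

A result is *calibrated* if the expected number of ones under its model equals the number of ones in $D$. If $\mathcal B$ contains the overall density, the row margins, or the column margins, then every result is calibrated. This covers all the non-empty backgrounds used by Tatti and Vreeken.

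Given two results $\mathcal T$ and $\mathcal U$, we write

$$K=|\mathcal T\cup\mathcal U|+n+m.$$

## 3 Turning One Result into Another

A *path* is a sequence of results in which consecutive members are nested. Each step adds or removes tiles, and the background is never forgotten. The *cost* of a step is the absolute change in entropy, which is the Kullback–Leibler divergence of the larger result from the smaller. Splitting a step into steps of one tile each does not change the total cost.

Every path from $\mathcal T$ to $\mathcal U$ costs at least $|H(\mathcal T)-H(\mathcal U)|$. Our main theorem says that this trivial bound is essentially attained.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every dataset, every background, and every $0<\varepsilon\le1/2$. Let $\mathcal T$ and $\mathcal U$ be calibrated results with $H(\mathcal T)\ge H(\mathcal U)$ and $K\le\varepsilon^CN$. Then there is a path from $\mathcal T$ to $\mathcal U$ whose first step adds tiles and whose remaining steps cost at most $\varepsilon N$ in total. The path has at most $\varepsilon^{-C}$ steps, and each result on it has at most $\varepsilon^{-C}K$ tiles.*

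*Proof.* See Appendix A.3. ∎

The first step only brings $\mathcal T$ to about the entropy of $\mathcal U$, so the whole path costs at most $H(\mathcal T)-H(\mathcal U)+2\varepsilon N$. The intermediate results are themselves summaries. For fixed $\varepsilon$, results with $O(n+m)$ tiles are joined through results with $O(n+m)$ tiles.

**Example 1.** For even $n$, let $D_n$ be the $n$-by-$n$ dataset with ones in its left half and zeros in its right half, and let $\mathcal B=\emptyset$. Let $\mathcal T_n$ consist of the two upper quadrants and $\mathcal U_n$ of the two lower quadrants. All four tiles are exact. Both results are calibrated and have information $(N/2)\log2$.

The results cover disjoint cells, so $d(\mathcal T_n,\mathcal U_n)=1$, and any path through exact tiles costs at least $N\log2$. Since $K=2n+4$, Theorem 1 gives a path through noisy tiles of cost $O(Nn^{-1/C})$.

## 4 Building Paths from Tiles

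Let $r^1=D-p_{\mathcal T}$ and $r^2=D-p_{\mathcal U}$. On the triangle $\Delta=\{t\in\mathbb R^2 : t\ge0,\ t_1+t_2\le1\}$ define

$$f(t)=\Phi(t_1r^1+t_2r^2)/N.$$

The two residuals have the same sign in each cell, so $f$ is concave. We have $f(0,0)=0$, $f(1,0)=H(\mathcal T)/N$ and $f(0,1)=H(\mathcal U)/N$. By (2),

$$|f(t)-f(t')|\le2\sqrt{\|t-t'\|_1}.\tag{3}$$

Imagine a result which says that the residual is $t_1r^1+t_2r^2$ for some $t$ below a given line. Its entropy per cell is the largest value of $f$ below that line. Now roll the line along a level curve of $f$, from the $t_1$-axis to the $t_2$-axis, in $M$ steps. The entropy stays constant. Two consecutive tangents meet at distance about $1/M^2$ from the curve, so learning the next line and forgetting the previous one costs about $N/M^2$. The total is about $N/M$.

The difficulty is that such statements are not tiles. Moreover, the tiles that express them must be compatible with $\mathcal T$, $\mathcal U$ and $\mathcal B$, which may overlap in arbitrary ways. The next proposition provides such tiles.

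Given an integer $q$, a *corner* is a set

$$P(u,b)=\{t\ge0 : ut_1+(1-u)t_2\le b\},$$

where $u$ and $b$ are multiples of $1/q$ and $0<b\le\min(u,1-u)$. Every corner lies in $\Delta$.

**Proposition 1.** *Let $q$ be an integer larger than a suitable absolute constant, and put $\gamma=4q^{-1/2}$. Let $\mathcal T$ and $\mathcal U$ be calibrated results with $H(\mathcal T),H(\mathcal U)\ge q^{-1/4}N$ and $K\le q^{-100}N$. Then we can assign to every corner $P$ two results $\mathcal V(P)$ and $\mathcal W(P)$, each with at most $q^{101}K$ tiles, such that for all corners $P,P'$:*

*(a) $H(\mathcal V(P))$ and $H(\mathcal W(P))$ are at most $N(\max_Pf+\gamma)$;*

*(b) $H(\mathcal V(P)\cup\mathcal W(P'))\ge N(f(t)-\gamma)$ for all $t\in P\cap P'$;*

*(c) $H(\mathcal T\cup\mathcal V(P))\ge N(f(t)-\gamma)$ for all $t\in P$ with $t_2=0$, and $H(\mathcal U\cup\mathcal W(P))\ge N(f(t)-\gamma)$ for all $t\in P$ with $t_1=0$.*

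*Proof.* See Appendix A.2. ∎

Rolling the line gives a more detailed form of Theorem 1.

**Proposition 2.** *Let $0<\tau\le1/4$, and let $M\ge\tau^{-2}$ be an odd integer larger than a suitable absolute constant. Let $\mathcal T$ and $\mathcal U$ be calibrated results with $H(\mathcal T)\ge H(\mathcal U)$ and $K\le M^{-400}N$. Then there is a path from $\mathcal T$ to $\mathcal U$ with at most $2M$ steps, through results with at most $2M^{404}K$ tiles, with the following properties. The first step adds tiles. Of the other steps, at most three cost up to $5\tau N$ each, and the rest cost at most $64N/(M\tau^4)$ in total.*

*Proof.* See Appendix A.3. ∎

## 5 Comparing Sets of Tiles with a Metric

One pseudometric does agree with $d$ on all nested pairs, namely

$$d_0(\mathcal T,\mathcal U)=1-\frac{\min\{I(\mathcal T),I(\mathcal U)\}}{\max\{I(\mathcal T),I(\mathcal U)\}}.$$

It is a pseudometric because it is the concave increasing function $1-e^{-x}$ of $x=|\log I(\mathcal T)-\log I(\mathcal U)|$. It is useless for comparing content, since it merely weighs the two results. It is also essentially the only choice.

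**Theorem 2.** *There is an absolute constant $C'$ such that the following holds for every dataset, every background, and every $0<\varepsilon\le1/2$. Let $\mathcal T$ and $\mathcal U$ be calibrated results with $I(\mathcal T),I(\mathcal U)\ge\varepsilon N$ and $K\le\varepsilon^{C'}N$. Let $\rho$ be a pseudometric on results.*

*(a) If $\rho\le d$ on nested pairs, then $\rho(\mathcal T,\mathcal U)\le d_0(\mathcal T,\mathcal U)+\varepsilon$.*

*(b) If $\rho=d$ on nested pairs, then $|\rho(\mathcal T,\mathcal U)-d_0(\mathcal T,\mathcal U)|\le\varepsilon$.*

*Proof.* See Appendix A.4. ∎

The pseudometric may depend on the dataset and on the tiles in any way. It need not be computable, or be a function of the models.

We might hope to escape by letting $\rho$ react more strongly than $d$ to small additions. This does not help until the reaction is of the order of a square root. Call a non-decreasing function $\varphi:[0,\infty)\to[0,\infty)$ *subcritical* if $\varphi(x)/\sqrt x\to0$ as $x\to0$. An example is $Ax^\alpha$ with $A>0$ and $\alpha>1/2$.

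**Theorem 3.** *For every subcritical $\varphi$ and every $\varepsilon>0$ there is $\eta>0$ such that the following holds for every dataset and background. If a pseudometric satisfies $\rho\le\varphi(d)$ on nested pairs, then*

$$\rho(\mathcal T,\mathcal U)\le\varphi\big(d_0(\mathcal T,\mathcal U)+\varepsilon\big)+\varepsilon$$

*for all calibrated results with $I(\mathcal T),I(\mathcal U)\ge\varepsilon N$ and $K\le\eta N$.*

*Proof.* See Appendix A.4. ∎

At the square root the picture changes. Assign to a result the vector $x_{\mathcal T}=(p_{\mathcal T}-p_{\mathcal B},\sqrt{I(\mathcal T)})\in\mathbb R^{N+1}$, and define, with Euclidean norms,

$$\rho_*(\mathcal T,\mathcal U)^2=\frac{\|x_{\mathcal T}-x_{\mathcal U}\|^2}{\|x_{\mathcal T}-x_{\mathcal U}\|^2+\|x_{\mathcal T}\|^2+\|x_{\mathcal U}\|^2}.$$

**Theorem 4.** *For every dataset and background, $\rho_*$ is a pseudometric that embeds isometrically in a Hilbert space. It is zero exactly when the two models coincide, and $\rho_*\le\sqrt d$ on all pairs. If both results, including the background, consist of exact tiles, then $\rho_*\ge\sqrt d/3$.*

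*Proof.* See Appendix A.4. ∎

Returning to Example 1, we obtain the impossibility promised in the introduction.

**Corollary 1.** *No family of dissimilarities $\rho_n$ on the results for $D_n$, with empty background, has all three of the following properties.*

1. *Each $\rho_n$ is a pseudometric.*
2. *Each $\rho_n$ is the Jaccard distance on sets of exact tiles.*
3. *There is a subcritical $\varphi$ such that $\rho_n\le\varphi(d)$ on nested pairs, for all $n$.*

*Any two of the properties can be met. Moreover, if properties 1 and 2 hold and $\rho_n\le\Lambda_nd$ on all nested pairs that differ in one tile, then $\Lambda_n=\Omega(n^{1/C})$.*

*Proof.* See Appendix A.4. ∎

Maximum Entropy enforces frequencies only in expectation, and one might suspect that this is the cause. Let $H^\#(\mathcal T)$ be the logarithm of the number of binary datasets that have exactly the same frequencies as $D$ on $\mathcal T$. For exact tiles, $H^\#=H$.

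**Theorem 5.** *Define information, $d$ and $d_0$ using $H^\#$ in place of $H$. Then Theorem 3 still holds whenever $\mathcal T$ and $\mathcal U$ consist of exact tiles. In particular, the three properties in Corollary 1 remain incompatible.*

*Proof.* See Appendix A.5. ∎

## 6 Related Work

Maximum Entropy models for tiles, and their use for measuring what is new to an analyst, are due to De Bie (2011a,b) and rest on the theory of Csiszár (1975). The distance we study, its form on nested pairs, and its identification with Jaccard on exact tiles are due to Tatti and Vreeken (2012). We know of no earlier work that determines its shortest-path metric.

Several related notions of information do give metrics. Examples are the entropy metric of Rajski (1961), the variation of information (Meilă 2007), and the submodular Jaccard distances of Kosub (2019). These rest on submodularity, which makes the route through the union a cheapest path; see Monjardet (1981). Rauh et al. (2019) prove a triangle inequality for the unique information that random variables carry about a target. Our theorems show that information gain for tiles on a fixed dataset behaves in the opposite way.

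Corollary 1 has the form of the impossibility theorems of Kleinberg (2002) for clustering and of Meilă (2005) for comparing clusterings. The objects and arguments are different.

Our proofs borrow several ideas. That $M$ small steps can dissipate only $O(1/M)$ in total is familiar from quasistatic processes in thermodynamics (Nulton et al. 1985). Encoding linear systems in table sums is in the spirit of De Loera and Onn (2006), although we cannot choose the table. We round at vertices of polytopes as in Beck and Fiala (1981). We also use uniform convergence (Vapnik and Chervonenkis 1971) and the cut-norm counting argument (Frieze and Kannan 1999; Lovász and Szegedy 2006). The kernel behind $\rho_*$ is the Tanimoto kernel, which Tripp et al. (2023) showed to be positive definite on real vectors.

## 7 Discussion

Our results are asymptotic, and the constant $C$ given by the proof is very large. The intermediate tile sets are constructed for the purpose and are not the output of any existing miner. Hence nothing here contradicts the finding of Tatti and Vreeken that $d$ is useful on real results. What the theorems exclude is a metric for tile sets in general that both follows information gain and sees content.

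Some assumption like calibration is needed. If $D$ consists of ones and the background is empty, then every tile is exact and $d$ is the Jaccard metric. We do not know how far the assumption on $K$ can be relaxed, or what the best rate in Theorem 1 is.

A designer of a comparison measure has three options. One can keep $d$ and avoid algorithms that need a triangle inequality. This rules out hashing schemes with collision probability $1-d$, since these always define pseudometrics (Charikar 2002). One can restrict the allowed results, for instance to exact tiles. Or one can accept at least square-root sensitivity, as $\rho_*$ does. Given the models, $\rho_*$ takes $O(nm)$ time to evaluate, and it needs no model for the union of the two results.

## 8 Conclusion

We asked whether differences between data mining results can be measured by a metric that follows information gain. For noisy tiles they cannot. On any dataset, calibrated results that are small relative to the data can be edited into one another for little more than the difference in their entropies. On such results with non-negligible information, metrics with less than square-root sensitivity cannot tell equally informative results apart, while square-root sensitivity is enough to separate all models.

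## A Proofs for Theorems

### A.1 Repairing a random solution

The following lemma turns equations that hold in expectation into equations that hold exactly. It needs no assumption on how well conditioned they are.

**Lemma 1.** *Let $\xi_1,\dots,\xi_S$ be independent mean-zero random vectors in $\mathbb R^\kappa$, where $1\le\kappa<S$. Suppose that each takes finitely many values, every one with probability at least $\pi$. Then there are weights $\alpha_i\in[0,1]$, depending on the vectors, such that $\sum_i(1-\alpha_i)\xi_i=0$ and*

$$\mathbb E\,|\{i:\alpha_i\ne0\}|\le\kappa+O\!\left(\pi^{-1}\sqrt{\kappa S\log(eS/\kappa)}\right).$$

*Proof.* Minimise $\sum_i\alpha_i$ subject to the stated constraints. This linear program is feasible, as $\alpha=(1,\dots,1)$ shows. By duality its value is

$$L=\sup_{v\in\mathbb R^\kappa}\sum_i\min(1,\langle v,\xi_i\rangle).$$

An optimal vertex has at most $\kappa$ fractional coordinates, hence at most $L+\kappa$ non-zero ones.

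Let $\psi(a)=\max(-1/\pi,\min(1,a))$. We claim that $\mathbb E\psi(\langle v,\xi_i\rangle)\le0$ for all $v$ and $i$. If $\langle v,\xi_i\rangle$ is never below $-1/\pi$, then $\psi$ does not increase it, and its mean is zero. Otherwise one value contributes at most $-1$ to the expectation, and all the others together contribute at most $1$.

Since $\min(1,a)\le\psi(a)=-1/\pi+\int_{-1/\pi}^1\mathbf 1[a>b]\,db$, it follows that

$$L\le(1+1/\pi)\sup_G\sum_i\big(\mathbf 1[\xi_i\in G]-\Pr(\xi_i\in G)\big),$$

where $G$ ranges over the sets $\{\xi:\langle v,\xi\rangle>b\}$.

These sets have VC dimension $\kappa+1$, so they cut at most $(eS/(\kappa+1))^{\kappa+1}$ subsets out of $S$ points. Symmetrisation, which needs only independence, and the maximal inequality for Rademacher sums (Boucheron et al. 2005, Section 3) bound the expected supremum by

$$2\sqrt{2S(\kappa+1)\log(eS/(\kappa+1))}.\qquad∎$$

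### A.2 Proof of Proposition 1

Throughout, $q$ is large enough for the stated inequalities, and implied constants are absolute. We will attach a vector $x_c\in\mathbb R^4$ to every cell. We then find tiles that essentially force the residual to be $\langle t,x_c\rangle$ for one $t\in[0,1]^4$. The last two coordinates of $t$ serve as slack variables.

**Step 1: rounding.** Consider the matrices that vanish on $\mathcal T$ and whose entry at each cell $c$ lies between $\lfloor qr^1_c\rfloor/q$ and $\lceil qr^1_c\rceil/q$. They form a non-empty polytope of admissible matrices. Take a vertex and write its entries as $s_ca^1_c$. All but at most $|\mathcal T|$ of the numbers $a^1_c\in[0,1]$ are multiples of $1/q$.

Define $a^2$ in the same way from $\mathcal U$ and $r^2$. Put $a^3=a^1$ and $a^4=a^2$.

**Step 2: segments.** Fix an integer $w_0$ with

$$q^{-100}N/(2K)\le w_0\le q^{-100}N/K,\tag{4}$$

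and let $w=q^6w_0$. Divide the columns into $m'=\lfloor m/w\rfloor$ *blocks* of width $w$, leaving fewer than $w$ columns over. A *segment* is the intersection of a row with a block. There are $S=nm'$ segments. From $K\ge n+m$ we get

$$Kw\le q^{-94}N,\qquad\min(n,m')\ge q^{94}/2,\qquad S\ge q^{94}K/2.$$

A segment is *regular* if all values $a^1_c,a^2_c$ in it are multiples of $1/q$. A cell is regular if it lies in a regular segment. At most $2K$ segments, and at most $3q^{-94}N$ cells, are not regular.

For $l=1,2$, inequality (2) and Cauchy–Schwarz give $q^{-1/4}N\le\Phi(r^l)\le2(N\sum_c|r^l_c|)^{1/2}$. Calibration says that $\sum_cr^l_c=0$. So the sum of $|r^l_c|$ over the cells of either sign is at least $q^{-1/2}N/8$. Rounding changes this sum by at most $N/q$. Therefore:

$$\text{for each }l\le4\text{ and each sign, at least }N/q\text{ regular cells of that sign have }a^l_c\ge1/q.\tag{5}$$

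**Step 3: random labels.** Let $e_1,\dots,e_4$ be the unit vectors of $\mathbb R^4$. Every segment independently draws one of the following outcomes. In a regular segment the outcome determines a label $z_c$ for each cell.

- *Copy*, with probability $1-2/q$. Then $z_c=s_c(a^1_c,a^2_c,0,0)$.
- *Blank*, with probability $1/q$. Then $z_c=0$.
- The triple $(l,j,v)$, for $l\in\{1,\dots,4\}$ and $j,v\in\{1,\dots,q\}$, each with probability $1/(4q^3)$. Then $z_c=s_c(j/q)e_l$ if $a^l_c\ge v/q$, and $z_c=0$ otherwise.

We call the $8q$ vectors $\pm(j/q)e_l$ *marks*.

For every cell define $\mu_c\in\mathbb R^4$ by $\mu^l_c=\theta_ls_ca^l_c$, where

$$\theta_3=\theta_4=(q+1)/(8q^2),\qquad\theta_1=\theta_2=1-2/q+\theta_3.$$

For regular cells, $\mathbb Ez_c=\mu_c$. For the other cells we set $z_c=\mu_c$. The coordinate matrices $\mu^1,\mu^3$ vanish on $\mathcal T$, and $\mu^2,\mu^4$ vanish on $\mathcal U$. Both $s_cz_c$ and $s_c\mu_c$ lie in the convex set

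$$\Omega=\{z\in\mathbb R^4 : z\ge0,\ \max(z_1,z_2)+z_3+z_4\le1\}.$$

**Step 4: repair.** For segment $i$, let $\xi_i$ list the sums of $z^l_c-\mu^l_c$ over the cells that the segment shares with $T$. Here $(l,T)$ ranges over $\{1,3\}\times\mathcal T$ and $\{2,4\}\times\mathcal U$. Pad $\xi_i$ with zeros to length $\kappa=4K$, and apply Lemma 1 with $\pi=1/(4q^3)$.

Put $x_c=\mu_c+(1-\alpha_i)(z_c-\mu_c)$ in segment $i$, and $x_c=\mu_c$ in the leftover columns. Then $s_cx_c\in\Omega$ for every cell, and

$$x^1,x^3\text{ vanish on }\mathcal T,\qquad x^2,x^4\text{ vanish on }\mathcal U.\tag{6}$$

A segment is *good* if it is regular and $\alpha_i=0$. On good segments, $x=z$. We fix a draw with the following four properties.

1. At most $q^{-30}S$ segments are not good.
2. At most $20S/q$ segments have an outcome other than copy.
3. Every mark is the label of at least $N/(8q^4)$ regular cells.
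4. For every set $A$ of rows and every set $A'$ of blocks, the number of blank outcomes in $A\times A'$ is within $q^{-30}S$ of $|A||A'|/q$.

Such a draw exists because each property fails with probability at most $1/10$.

For the first, $\kappa/S\le8q^{-94}$, so Lemma 1 bounds the expected number by $q^{-40}S$, and Markov's inequality applies. The second also follows from Markov's inequality.

For the third, count the cells that receive a given mark through the outcome $(l,j,1)$. By (5) the mean is at least $N/(4q^4)$. The variance is at most $w^2S\le q^{-94}N^2$. Apply Chebyshev's inequality and a union bound over the marks.

For the fourth, Hoeffding's inequality bounds the failure probability by $2^{n+m'+1}\exp(-2q^{-60}S)$, and $S\ge q^{94}(n+m')/4$.

For $t\in\Delta\times[0,1]^2$ define $y^t_c=\langle t,x_c\rangle$. This matrix is admissible because $s_cx_c\in\Omega$. On good copy segments it differs from $t_1r^1+t_2r^2$ by at most $1/q$ per cell, and there are only $O(N/q)$ other cells. By (2),

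$$|\Phi(y^t)-Nf(t_1,t_2)|\le3q^{-1/2}N.\tag{7}$$

**Step 5: chunks and clean tiles.** The *type* of a cell in a good segment is $x_c$. There are at most $4q^2$ types. Cells of type $0$ are *null*. Cells of the same non-zero type have the same sign $s_c$.

In every good segment, divide the cells of each non-zero type into *chunks* of exactly $w_0$ cells, leaving fewer than $w_0$ over. In total, at most $q^{-6}N$ cells of each type are left over. By (4) there are at most $2q^{100}K$ chunks.

Let $\nu=\lceil q^{-5}N/w_0\rceil$, so that $q^{-5}N\le\nu w_0\le2q^{-5}N$. A non-zero type is *frequent* if it has at least $2\nu$ chunks. Every mark is frequent, since its chunks cover at least

$$N/(8q^4)-q^{-30}N-q^{-6}N\ge4q^{-5}N$$

cells.

Let $k\in\{2,3\}$, and let $X_1,\dots,X_k$ be chunks, with $X_a$ in row $i_a$ and block $j_a$. Suppose that segment $(i_a,j_b)$ is good and blank whenever $a\ne b$. A segment containing a chunk is not blank, so the rows are distinct and so are the blocks. The tile formed by these rows and by the columns of the chunks consists of the $k$ chunks and of null cells. We call it a *clean tile*.

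*Claim. Given two or three collections of $\nu$ chunks each, there is a clean tile made of one chunk from each.*

It suffices to treat three collections, since we may repeat a collection and then discard one chunk. Let $A_a(i,j)$ indicate that segment $(i,j)$ contains a chunk of collection $a$. Each $A_a$ has mean at least $q^{-5}$. Let $Z(i,j)$ indicate that the segment is good and blank.

By properties 1 and 4, the sum of $Z-1/q$ over any set of rows and blocks is at most $2q^{-30}S$ in absolute value. By bilinearity, the same bound holds when rows and blocks have weights in $[0,1]$. For independent uniform rows $i_a$ and blocks $j_a$, consider

$$\mathbb E\prod_{a=1}^3A_a(i_a,j_a)\prod_{a\ne b}Z(i_a,j_b).$$

Replace the six factors $Z(i_a,j_b)$ by $1/q$, one at a time. With the other four indices fixed, the remaining factors form a weight on $i_a$ times a weight on $j_b$. So each replacement changes the expectation by at most $2q^{-30}$. The expectation is therefore at least $q^{-21}-12q^{-30}>0$, which proves the claim.

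**Step 6: the tile sets.** For a corner $P=P(u,b)$ and $l\in\{3,4\}$, take the following tiles:

- (i) the tiles of $\mathcal B$;
- (ii) for each row, the set of its null cells with $D=1$ and the set of its null cells with $D=0$, when non-empty;
- (iii) all clean tiles whose chunks have types summing to zero;
- (iv) all clean tiles whose chunks have the types $ue_1$, $(1-u)e_2$ and $-be_l$.

An admissible matrix that vanishes on (ii) is zero on every null cell. Its sum over a clean tile is then the sum of its chunk sums. View the tiles in (iii) and (iv) as 0–1 vectors indexed by chunks, and keep only a basis of them. This does not change the set of admissible matrices that vanish on the family.

At most $|\mathcal B|+2n+2q^{100}K\le q^{101}K$ tiles remain. They form $\mathcal V(P)$ when $l=3$ and $\mathcal W(P)$ when $l=4$.

**Step 7: proof of (b) and (c).** Every $y^t$ vanishes on (i), by (6) and $\mathcal B\subseteq\mathcal T\cap\mathcal U$. It vanishes on (ii) and (iii) by construction. It vanishes on (iv) if

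$$t_l=\big(ut_1+(1-u)t_2\big)/b,\tag{8}$$

and this value lies in $[0,1]$ when $(t_1,t_2)\in P$.

For (b), choose $t_3$ by (8) for $P$, and $t_4$ by (8) for $P'$. Then apply (1) and (7). For the first half of (c), take $t_2=t_4=0$ and choose $t_3$ by (8). By (6), $y^t$ also vanishes on $\mathcal T$. The second half is symmetric.

**Step 8: proof of (a).** Let $y$ be admissible and vanish on (i)–(iv). For a frequent type $\sigma$, sort its chunks by the mean of $y$ on them. Let $y^+(\sigma)$ be the $\nu$-th largest mean and $y^-(\sigma)$ the $\nu$-th smallest. Then $y^-(\sigma)\le y^+(\sigma)$.

Let $(\sigma_1,\dots,\sigma_k)$ be a pair or triple of frequent types that sums to zero, or the triple in (iv). Apply the claim to the $\nu$ highest chunks of each type, and then to the $\nu$ lowest. Since $y$ vanishes on both resulting tiles,

$$\sum_ay^+(\sigma_a)\le0\le\sum_ay^-(\sigma_a).$$

Hence $y^+(\sigma_a)=y^-(\sigma_a)$ for every $a$. Denote this common value by $\bar y(\sigma_a)$. We have $\sum_a\bar y(\sigma_a)=0$, and all but at most $2\nu$ chunks of type $\sigma_a$ have mean $\bar y(\sigma_a)$.

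Apply this first to the pairs $(\sigma,-\sigma)$ of marks. Put $t_i=\bar y(e_i)$ for $i=1,\dots,4$. Admissibility gives $t_i\in[0,1]$. The triples

$$\left(\tfrac jqe_i,\ \tfrac1qe_i,\ -\tfrac{j+1}qe_i\right),\qquad1\le j<q,$$

show by induction that $\bar y(\sigma)=\langle t,\sigma\rangle$ for every mark.

Any other frequent type is the sum $\sigma'+\sigma''$ of two marks. The triple $(\sigma'+\sigma'',-\sigma',-\sigma'')$ extends the formula to it. Finally, the triple in (iv) gives $ut_1+(1-u)t_2=bt_l\le b$, so $(t_1,t_2)\in P$.

Thus $y$ and $y^t$ have the same mean on all but at most $2\nu$ chunks of each type, frequent or not. On such a chunk $y^t$ is constant and all cells have the same sign. By Jensen's inequality, the chunk contributes no more to $\Phi(y)$ than to $\Phi(y^t)$. Null cells contribute nothing. The remaining cells number at most

$$4q^2(2\nu w_0+q^{-6}N)+2q^{-30}N=O(q^{-3}N).$$

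With (7), this gives $\Phi(y)\le N(f(t_1,t_2)+\gamma)$, and (a) follows from (1). ∎

### A.3 Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Let $\lambda=H(\mathcal U)/N$. If $\lambda<\tau$, the path $\mathcal T,\ \mathcal T\cup\mathcal U,\ \mathcal U$ suffices, as its second step costs at most $\lambda N$. So assume $\lambda\ge\tau$. Proposition 1 applies with $q=M^4$ and $\gamma=4/M^2$.

**The corners.** Let $Q=\{t\in\Delta : f(t)\ge\lambda\}$. This compact set contains $(1,0)$ and $(0,1)$. By (3), all its points satisfy $t_1+t_2\ge\tau^2/4$. Put

$$\ell_u(t)=ut_1+(1-u)t_2,\qquad g(u)=\min_{t\in Q}\ell_u(t).$$

Let $u_1<\dots<u_J$ be the multiples of $1/M$ in $[\tau^2,1-\tau^2]$. Then $J<M$, and $J$ is even because $M$ is odd. Also $u_1\le2\tau^2$, $u_J\ge1-2\tau^2$, and

$$\tau^4/4\le g(u_i)\le\min(u_i,1-u_i).$$

Round $g(u_i)$ down to a multiple $b_i$ of $1/q$. Since $1/q\le\tau^8$, we have $b_i\ge\beta$, where $\beta=\tau^4/8$. So $P_i=P(u_i,b_i)$ is a corner.

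If $t\in P_i$ and $0\le\theta<1$, then $\ell_{u_i}(\theta t)<g(u_i)$, so $\theta t\notin Q$. By continuity,

$$\max_{P_i}f\le\lambda.\tag{9}$$

**Consecutive corners.** Let $t^i\in Q$ attain $g(u_i)$, and put $v_i=t^i_1-t^i_2\in[-1,1]$. We have

$$\ell_{u_{i+1}}(t^i)=g(u_i)+v_i/M,\qquad g(u_i)\le\ell_{u_i}(t^{i+1})=g(u_{i+1})-v_{i+1}/M.$$

Therefore

$$g(u_{i+1})\le\ell_{u_{i+1}}(t^i)\le g(u_{i+1})+(v_i-v_{i+1})/M.$$

In particular $v_i\ge v_{i+1}$. Put $\zeta_i=(v_i-v_{i+1})/M+1/q$. The sum telescopes, so $\sum_{i<J}\zeta_i\le3/M$.

The point $t^i$ violates the inequalities defining $P_i$ and $P_{i+1}$ by at most $\zeta_i$. Hence $\frac\beta{\beta+\zeta_i}t^i$ lies in both corners. Concavity and $f(0)=0$ give

$$\max_{P_i\cap P_{i+1}}f\ge\frac{\beta\lambda}{\beta+\zeta_i}\ge\lambda-\zeta_i/\beta.\tag{10}$$

**The two ends.** From $(1-u_1)t^1_2\le g(u_1)\le u_1$ we get $t^1_2\le3\tau^2$. Let $\theta=\beta/(\beta+1/q)$, so that $1-\theta\le8\tau^4\le\tau^2$. The point $(\theta t^1_1,0)$ lies in $P_1$, and its $\ell_1$ distance from $t^1$ is at most $4\tau^2$. By (3), $f\ge\lambda-4\tau$ at this point. Symmetrically, $P_J$ contains a point with $t_1=0$ at which $f\ge\lambda-4\tau$.

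**The path.** Let $\mathcal R_i=\mathcal V(P_i)$ for odd $i$, and $\mathcal R_i=\mathcal W(P_i)$ for even $i$. Take the path

$$\mathcal T,\ \ \mathcal T\cup\mathcal R_1,\ \ \mathcal R_1,\ \ \mathcal R_1\cup\mathcal R_2,\ \ \mathcal R_2,\ \dots,\ \mathcal R_J,\ \ \mathcal R_J\cup\mathcal U,\ \ \mathcal U.$$

It has $2J+2\le2M$ steps, and each member has at most $2q^{101}K$ tiles.

By (9) and Proposition 1(a), $H(\mathcal R_i)\le(\lambda+\gamma)N$. By Proposition 1(c), both $\mathcal T\cup\mathcal R_1$ and $\mathcal R_J\cup\mathcal U$ have entropy at least $(\lambda-4\tau-\gamma)N$. So the second step and the last two steps each cost at most $(4\tau+2\gamma)N\le5\tau N$.

By (10) and Proposition 1(b), each of the two steps adjacent to $\mathcal R_i\cup\mathcal R_{i+1}$ costs at most $(\zeta_i/\beta+2\gamma)N$. These costs sum to at most

$$\left(\frac{48}{M\tau^4}+\frac{16}M\right)N\le\frac{64N}{M\tau^4}.\qquad∎$$

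*Proof of Theorem 1.* Apply Proposition 2 with $\tau=\varepsilon/30$ and the smallest permitted odd $M\ge128/(\varepsilon\tau^4)$. The steps after the first cost at most $15\tau N+\varepsilon N/2=\varepsilon N$. Since $\varepsilon\le1/2$, the number $M$ is at most a fixed power of $1/\varepsilon$, and a suitable $C$ exists. ∎

### A.4 Proofs for metrics

In the first two proofs we assume, by symmetry, that $I(\mathcal T)\le I(\mathcal U)$. We write $\mathcal T'$ for the second member of the path. The $d$-length of a step is its cost divided by the larger of the two informations, and this equals its $d_0$-length.

*Proof of Theorem 2.* Apply Theorem 1 with $\varepsilon^2/8$ in place of $\varepsilon$, which is possible if $C'=5C$. Every result from $\mathcal T'$ onwards has information at least $\varepsilon N/2$. Hence the steps after the first have total $d$-length at most $\varepsilon/4$. The triangle inequalities for $\rho$ and $d_0$ give

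$$|\rho(\mathcal T,\mathcal U)-\rho(\mathcal T,\mathcal T')|\le\varepsilon/4,\qquad|d_0(\mathcal T,\mathcal U)-d_0(\mathcal T,\mathcal T')|\le\varepsilon/4.$$

The results $\mathcal T$ and $\mathcal T'$ are nested. So $\rho(\mathcal T,\mathcal T')\le d_0(\mathcal T,\mathcal T')$ in case (a), with equality in case (b). ∎

*Proof of Theorem 3.* Apply Proposition 2, choosing first $\tau$ small and then $M$ large, in terms of $\varepsilon$ and $\varphi$ only. Put $\eta=M^{-400}$. With such a choice, every result from $\mathcal T'$ onwards has information at least $\varepsilon N/2$.

Each of the three exceptional steps has $d$-length at most $10\tau/\varepsilon$. For small $\tau$, their total $d$-length and their total $\rho$-length are both at most $\varepsilon/2$.

The $d$-lengths $d_i$ of the remaining steps after the first satisfy $\sum_id_i\le128/(M\tau^4\varepsilon)$. There are at most $2M$ of them, so Cauchy–Schwarz gives

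$$\sum_i\sqrt{d_i}\le16\tau^{-2}\varepsilon^{-1/2}.$$

This bound does not depend on $M$, while the bound on $\max_id_i$ tends to zero. As $\varphi$ is subcritical, both $\sum_i\varphi(d_i)$ and $\sum_id_i$ are at most $\varepsilon/2$ for large $M$.

Thus $\rho(\mathcal T',\mathcal U)\le\varepsilon$ and $d(\mathcal T,\mathcal T')\le d_0(\mathcal T,\mathcal U)+\varepsilon$. The claim follows from $\rho(\mathcal T,\mathcal T')\le\varphi(d(\mathcal T,\mathcal T'))$. ∎

*Proof of Theorem 4.* For non-zero vectors define

$$k(x,x')=\frac{\langle x,x'\rangle}{\|x\|^2+\|x'\|^2-\langle x,x'\rangle}=\sum_{j\ge1}\left(\frac{\langle x,x'\rangle}{\|x\|^2+\|x'\|^2}\right)^j.$$

The kernel $1/(\|x\|^2+\|x'\|^2)=\int_0^\infty e^{-a\|x\|^2}e^{-a\|x'\|^2}\,da$ is positive semidefinite. Products and sums preserve this property, so $k$ has it too. As $k(x,x)=1$ and $\rho_*^2=(1-k)/2$, the function $\rho_*$ is a distance in a Hilbert space. It vanishes exactly when $x_{\mathcal T}=x_{\mathcal U}$, that is, when the models coincide.

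Write $\mathcal M=\mathcal T\cup\mathcal U$, and put

$$\delta=KL(\mathcal M\,\|\,\mathcal T)+KL(\mathcal M\,\|\,\mathcal U),\qquad\Sigma=I(\mathcal T)+I(\mathcal U).$$

Then $d=2\delta/(\delta+\Sigma)$. Pinsker's inequality, applied cell by cell, gives

$$\delta\ge2\|p_{\mathcal M}-p_{\mathcal T}\|^2+2\|p_{\mathcal M}-p_{\mathcal U}\|^2\ge\|p_{\mathcal T}-p_{\mathcal U}\|^2.$$

It also gives $I(\mathcal T)\le\|x_{\mathcal T}\|^2\le\frac32I(\mathcal T)$, and likewise for $\mathcal U$. Moreover,

$$\delta\ge|I(\mathcal T)-I(\mathcal U)|\ge\left(\sqrt{I(\mathcal T)}-\sqrt{I(\mathcal U)}\right)^2.$$

So $\|x_{\mathcal T}-x_{\mathcal U}\|^2\le2\delta$, and $\rho_*^2\le2\delta/(2\delta+\Sigma)\le d$.

For exact tiles, each cell covered by just one of the results contributes $\log2$ to $\delta$ and $1/4$ to $\|p_{\mathcal T}-p_{\mathcal U}\|^2$. Other cells contribute nothing. Hence $\|x_{\mathcal T}-x_{\mathcal U}\|^2\ge\delta/3$, and $\rho_*^2\ge\delta/(\delta+\frac92\Sigma)\ge d/9$. ∎

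*Proof of Corollary 1.* In Example 1 we have $d_0(\mathcal T_n,\mathcal U_n)=0$ and $K/N\to0$. Properties 1 and 3 give $\rho_n(\mathcal T_n,\mathcal U_n)\to0$ by Theorem 3. Property 2 says that this distance is $1$.

The distance $d$ has properties 2 and 3, and $d_0$ has properties 1 and 3. The Jaccard distance between the sets of covered cells has properties 1 and 2.

For the last claim, apply Theorem 1 with $\varepsilon=(3/n)^{1/C}$ and $n$ large. Since $H(\mathcal T_n)=H(\mathcal U_n)$, the whole path costs at most $2\varepsilon N$. Split it into steps of one tile. Every result on it has information at least $(\frac12\log2-\varepsilon)N\ge N/4$, so its $d$-length is at most $8\varepsilon$. Hence $1=\rho_n(\mathcal T_n,\mathcal U_n)\le8\varepsilon\Lambda_n$. ∎

### A.5 Proof of Theorem 5

We show that Proposition 1 holds for $H^\#$, with $\gamma$ doubled, when $\mathcal T$ and $\mathcal U$ are exact and $K/N$ is small enough in terms of $q$.

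The uniform distribution on the datasets counted by $H^\#$ satisfies the tile constraints. So $H^\#\le H$, and part (a) carries over.

For (b) and (c), take $N/K$ so large that $w_0$ in (4) can be chosen as a multiple of $q^2\,q!$. Round $t_1$ and $t_2$ down to multiples of $1/q$. The point stays in the same corners, and by (3) the value of $f$ changes by at most $3q^{-1/2}$. Choose $t_3$ and $t_4$ as in Step 7. Each is then zero or a multiple of $1/(qj)$ for some integer $1\le j\le q$. So $w_0\langle t,\sigma\rangle$ is an integer for every type $\sigma$.

Form a dataset $D'$ from $D$ by flipping exactly $w_0|\langle t,\sigma\rangle|$ cells in each chunk of type $\sigma$, and no other cells. The residual $D-D'$ has the same chunk sums as $y^t$ and is zero on null cells. It therefore vanishes on the tiles (ii)–(iv).

Since $\mathcal T$ is exact, a cell that it covers has $r^1_c=0$. The first and third coordinates of the type of such a cell are therefore zero. When $t_2=t_4=0$, no chunk containing such a cell has any flips, so $D'$ agrees with $D$ on $\mathcal T$. The same holds for $\mathcal U$ when $t_1=t_3=0$. Cells covered by $\mathcal B$ have $r^1_c=r^2_c=0$, lie in no chunk, and are never flipped. Hence every such $D'$ is counted for the union of tile sets in question.

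By the bound $\binom{w_0}{j}\ge e^{w_0h(j/w_0)}/(w_0+1)$, the logarithm of the number of choices of $D'$ is at least

$$\Phi(y^t)-O(q^{-4}N)-\frac N{w_0}\log(w_0+1).$$

The middle term accounts for the cells that are neither null nor in a chunk. The last term is at most $N/q$ in absolute value. Together with (7), this proves (b) and (c) with $\gamma=8q^{-1/2}$.

The function $H^\#$ cannot increase when tiles are added, and it equals $H$ on $\mathcal B$, $\mathcal T$ and $\mathcal U$. So the proof of Proposition 2 gives the same path with cost bounds at most twice as large. The proofs of Theorem 3 and of the incompatibility in Corollary 1 then apply, with these constants and a smaller $\eta$. ∎
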